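# Minimax Estimation of the Sufficient Forecasting Function Without Linearity or Coverage Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient forecasting (SF) models a time series through an unknown function of a few indices of many latent factors. The available uniform bound for this function is no smaller than the error of the estimated indices, and rates for those indices rest on linearity and coverage conditions. This article determines the exact minimax rate without either condition. First, we construct directions whose fixed linear functionals converge faster than any estimator of the forecasting function. Second, we use them to correct a kernel smoother for the index error, allowing serial dependence and an unknown factor distribution. Third, we prove a matching lower bound, including logarithmic factors. This yields necessary and sufficient conditions on the numbers of factors and predictors for attaining the rate available with observed indices.

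**Keywords:** Bias reduction; Factor models; Forecasting; Generated covariates; Minimax rate; Nonparametric estimation

## 1. Introduction

Factor models summarize a large panel of predictors for use in a forecasting regression (Stock and Watson 2002). Fan, Xue, and Yao (2017) allowed that regression to be an unknown function $g$ of $L$ indices, which they estimated by sliced inverse regression (Li 1991).

Yu, Yao, and Xue (2022) studied the estimation of $g$ with $T$ dates, $p$ predictors and a diverging number $K$ of factors. Their Theorem 3.4 bounds the uniform error of a local linear fit by the usual bias and variance terms, the uniform error of the estimated indices, and a remainder. The index error must be smaller than the bandwidth. Their rate for the directions is $K^{3/2}p^{-1/2}+KT^{-1/2}$ under linearity and coverage conditions. Without linearity they obtain consistency, and they leave the removal of coverage open.

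Luo et al. (2022) handled symmetric links, with the same rate for the directions, under linearity and constant variance conditions. Fan and Gu (2024) and Bing, He, and Wang (2025) studied optimal prediction from estimated factors. That loss includes the factor error at the forecast date, so it does not show how well $g$ can be learned. Mammen, Rothe, and Schienle (2012) and Wu et al. (2026) studied regression on general estimated covariates. Closest in aim, Sawaya, Uematsu, and Imaizumi (2024) removed the index error by deconvolution. They obtained a logarithmic rate for one index, a monotone link, and independent, observed Gaussian covariates of dimension proportional to the sample size.

For smoothness $s\ge2$, put $h_0=(\log T/T)^{1/(2s+L)}$ and $K_*=Th_0^2$. We show that the minimax uniform rate for $g$ is

$$
\rho_T=\Big(\frac{\log T}{T}\Big)^{s/(2s+L)}+\Big\{\frac{K}{T\log(2+K/K_*)}\Big\}^{s/2}+\frac1p . \tag{1.1}
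$$

First, we dispense with inverse regression. A fixed number of bias-corrected Newton steps turns a slowly converging pilot into directions that are very accurate along each fixed linear functional (Theorem 3.1).

Second, we attain (1.1) whenever $K\le T^{1-\gamma}$ and $p\ge T^\gamma$, for any fixed $\gamma>0$ (Theorem 3.2). The index error may exceed the bandwidth.

Third, we show that every term of (1.1) is necessary (Theorem 4.1). For $s=2$ and $L=1$, the rate $(\log T/T)^{2/5}$ is attainable exactly when $K\lesssim T^{3/5}(\log T)^{2/5}$ and $p\gtrsim(T/\log T)^{2/5}$. The direction bound of Yu, Yao, and Xue (2022) reaches that order only when $K\lesssim T^{1/10}$ and $p\gtrsim K^3T^{4/5}$, up to logarithms.

Section 2 describes the model and the ideas we borrow. Section 3 gives the estimator and its rate, Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the supplementary materials below.

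## 2. Revisiting Sufficient Forecasting

We state the model in Section 2.1 and relate our approach to earlier methods in Sections 2.2 and 2.3.

### 2.1. Sufficient Forecasting

We observe $(x_t,y_{t+1})$, $1\le t\le T$, where

$$
x_t=Bf_t+u_t,\qquad y_{t+1}=g(r_t)+\epsilon_{t+1},\qquad r_t=\Phi'f_t .
$$

Here $B$ is $p\times K$, $\operatorname{cov}(f_t)=I_K$ and $\Phi'\Phi=I_L$. Fix $\bar r,\eta>0$ and let $\mathbb B_i=\{z\in\mathbb R^L:|z|\le\bar r+i\eta\}$. Since the indices can be rotated, the loss is

$$
\mathcal L(\hat g,g)=\inf_{Q'Q=I_L}\ \sup_{z\in\mathbb B_0}|\hat g(Qz)-g(z)| .
$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. The sub-Gaussian norm of $X$ is $\sup_{|a|=1}\|\langle a,X\rangle\|_{\psi_2}$. Set $\sigma=(K/T)^{1/2}$ and $b_T=h_0^s+1/p$.

### 2.2. Connection to Inverse Regression

Inverse regression needs $\mu(r)=E(f\mid r)$ to be linear. It also needs coverage, meaning that $E(f\mid y)$ spans the columns of $\Phi$. We ask instead that $\mu$ be Lipschitz and that $\Phi$ be identified: for every $K\times L$ matrix $\Psi$ with orthonormal columns and every measurable $\tilde g$,

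$$
E\big[1(r\in\mathbb B_0)\{g(r)-\tilde g(\Psi'f)\}^2\big]\ge c\,\|\Psi\Psi'-\Phi\Phi'\|^2 . \tag{2.1}
$$

**Proposition 2.1.** *Let Assumption 3.3 below hold. Suppose that $E[1(r\in\mathbb B_0)\nabla g(r)\nabla g(r)']\succeq c'I_L$, and that the laws of $f$ and $f+a$ are within $C'|a|$ in total variation for all $a$. Then (2.1) holds with a constant free of $K$.*

For example, $f$ may be an equal mixture of $N(\pm a,I_K-aa')$ with $|a|\le1/2$, and $g(r)=|r|^2$. Then coverage fails, and linearity fails for generic $a$.

Our Newton step uses the classical orthogonal score for index models. For related methods that avoid linearity in fixed dimension, see Ichimura (1993), Xia et al. (2002), and Ma and Zhu (2012).

### 2.3. Connection to Bias Reduction for Smooth Functionals

A *stretch* is a run of at least $T/(\log T)^C$ consecutive dates, for some fixed $C$. To *cut* it is to divide it into nearly equal pieces and discard the last $\ell=\lceil\log^2T\rceil$ dates of each. A *rule* maps the data in a stretch to a $K\times L$ matrix estimating a target $\Gamma$.

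Given a rule and a stretch, cut the stretch in two. Apply the rule to the first piece to get $\tilde\Gamma$. For each $k\le k_T=\lceil5\log T\rceil$, cut the second piece into $k$ pieces to get $\hat\Gamma_{k1},\dots,\hat\Gamma_{kk}$. For smooth $F$, estimate $F(\Gamma'w)$ by

$$
\mathcal T[F](w)=\sum_{k=0}^{k_T}\frac1{k!}D^kF(\tilde\Gamma'w)\big[(\hat\Gamma_{k1}-\tilde\Gamma)'w,\dots,(\hat\Gamma_{kk}-\tilde\Gamma)'w\big]. \tag{2.2}
$$

This sample-split expansion, and its analysis through the accuracy of linear functionals, come from Koltchinskii and Li (2023). We need a growing order and a sharp uniform variance bound. We must also construct a suitable rule, which itself requires estimating $g$.

## 3. Nonparametric Estimation

Section 3.1 lists the assumptions. Sections 3.2 and 3.3 construct the directions, and Section 3.4 treats the forecasting function.

### 3.1. Assumptions

Fix $L$, $s\ge2$, $\gamma\in(0,1)$ and $C_0\ge1$.

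**Assumption 3.1 (Factors and loadings).** $L\le K\le\min(p,T^{1-\gamma})$, $p\ge T^\gamma$, and the eigenvalues of $B'B/p$ lie in $[1/C_0,C_0]$.

**Assumption 3.2 (Data-generating process).** The processes $\{f_t\}$, $\{u_t\}$ and $\{\epsilon_t\}$ are mutually independent, strictly stationary and centered.

(i) The sub-Gaussian norms of $f_t$ and $u_t$, and $\|\epsilon_t\|_{\psi_1}$, are at most $C_0$.

(ii) The mixing coefficients of $(f_t,u_t,\epsilon_{t+1})$ satisfy $\alpha(n)\le\exp(-n/C_0)$ and $\beta(n)\le T^{C_0}\exp(-n/C_0)$.

**Assumption 3.3 (Regularity).** On $\mathbb B_6$, the index $r$ has a density $\pi\ge1/C_0$, and $g$ and $\pi$ agree with functions of Hölder-$s$ norm at most $C_0$. For integer $s$, this norm controls the Lipschitz constants of the derivatives of order $s-1$. Globally, $g$ is locally Lipschitz with $|\nabla g(z)|\le C_0(1+|z|)^{C_0}$.

**Assumption 3.4 (Identification).** The map $\mu$ is $C_0$-Lipschitz on $\mathbb B_6$, and (2.1) holds with $c=1/C_0$.

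Let $\mathcal P$ be the class of these models for given $(T,p,K)$. Constants $c,C$ depend only on the fixed quantities, $T$ is large, and all bounds are uniform over $\mathcal P$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-A})$ for every $A$. As in Erdős, Knowles, and Yau (2013), $X\prec a$ means that $|X|\le T^\iota a$ w.o.p. for every $\iota>0$. We write $\operatorname{ave}$ for the average over a piece. We write $E_*$ and $P_*$ for integration over a fresh observation with all fitted quantities held fixed.

### 3.2. Preliminary Estimation With Diverging $K$

Put $\delta=\gamma/\{4s(L+5)^2\}$ and $\tau=\delta/(2s)$. Then

$$
\max(h_0,p^{-1/2},\sigma)\le T^{-2\delta},\qquad T^{-1/2}\le T^{-\delta}h_0^s. \tag{3.1}
$$

Take smooth functions $\omega,\chi:\mathbb R^L\to[0,1]$. Let $\omega=1$ on $\mathbb B_1$ with support in $\mathbb B_2$, and $\chi=1$ on $\mathbb B_3$ with support in $\mathbb B_4$. Cut the sample into three parts. Cut the first part into four pieces, one for each step below.

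1. Let $(\hat U,\hat D)$ hold the leading $K$ eigenvectors and eigenvalues of $\operatorname{ave}(xx')$. Set $W=\hat D^{-1/2}\hat U'$ and $w_t=Wx_t$.
2. Minimize $\operatorname{ave}\{y-\tilde g(\Psi'w)\}^2$ over $\Psi'\Psi=I_L$ and over $\tilde g$ supported in $\{|z|\le2\log T\}$ with sup norm and Lipschitz constant at most $(\log T)^{C_0+2}$. Call the minimizing matrix $\Gamma_0$.
3. Let $m_0$ and $\mu_0$ be the Nadaraya–Watson regressions of $y$ and $w$ on $\Gamma_0'w$. Use a smooth, compactly supported probability kernel and bandwidth $T^{-2\delta}$.
4. Let $\mathcal A=\{A\in\mathbb R^{K\times L}:\Gamma_0'A=0\}$ and $\Pi=I-\Gamma_0\Gamma_0'$. Define
$$
X(w)=\omega(\Gamma_0'w)\,\Pi\{w-\mu_0(\Gamma_0'w)\}\nabla m_0(\Gamma_0'w)'.
$$
Regard $\hat J=\operatorname{ave}(X\otimes X)$ as an operator on $\mathcal A$, and set $S(w)=\omega(\Gamma_0'w)\hat J^{-1}X(w)$.

Quantities that are undefined on an exceptional event are set to zero there.

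**Proposition 3.1.** *W.o.p. there are an $L\times L$ matrix $G$ and $\Gamma\in\Gamma_0+\mathcal A$, determined by the model and the first part, such that $\|GG'-I\|+|\Gamma-\Gamma_0|\le T^{-\delta}$ and the following hold. Write $\xi=Gr$, $v=\Gamma'w$, $m(z)=g(G^{-1}z)$ and $m_\chi=\chi m$.*

*(i) The sub-Gaussian norms of $w$ and $S$ are at most $C$, and $P_*(S\ne0,\ \xi\notin\mathbb B_3)\le\exp(-T^\delta)$. Also $v=\xi+D'f+\nu$, where $|D|\le C/p$ and $\nu$ is linear in $u$ with sub-Gaussian norm at most $Cp^{-1/2}$.*

*(ii) $|E_*[S\varphi(v)]|\le T^{-\delta}\|\varphi\|_\infty+C\operatorname{Lip}(\varphi)/p$ for every bounded Lipschitz $\varphi$.*

*(iii) $|E_*[S\,\nabla m_\chi(v)'A'w]-A|\le T^{-\delta}|A|$ for every $A\in\mathcal A$.*

*(iv) $|E_*[S\{g(r)-m_\chi(v)\}]|\le CT^{-\delta}/p+1/T$.*

From now on we condition on the first part and on this event.

### 3.3. Asymptotic Properties of Estimated Directions

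A rule with values in $\Gamma_0+\mathcal A$ has *accuracy* $(\mathsf e,\mathsf d)$ if, on every stretch, $|\hat\Gamma-\Gamma|\prec\mathsf d$ and $\langle a,\hat\Gamma-\Gamma\rangle\prec\mathsf e$ for each fixed unit $a$. The probability bounds must be uniform in $a$.

Let $\mathcal K$ be a kernel whose Fourier transform is real, even, smooth, supported in the unit ball and equal to one near zero. Write $\mathcal K_h=h^{-L}\mathcal K(\cdot/h)$. Given a rule and a stretch, cut the stretch in two, build $\mathcal T$ on the first piece, and average over the second:

$$
\hat m(z)=\frac{\operatorname{ave}\{y\,\mathcal T[\mathcal K_h(\cdot-z)](w)\}}{\operatorname{ave}\{\mathcal T[\mathcal K_h(\cdot-z)](w)\}}. \tag{3.2}
$$

Rule 0 returns $\Gamma_0$. Put $\mathsf e_0=\mathsf d_0=T^{-\delta}$ and

$$
\mathsf e_{i+1}=T^{-\tau}(\mathsf e_i+\mathsf d_i^s+b_T),\qquad \mathsf d_{i+1}=\sigma+T^{-\tau}(2\mathsf d_i+b_T). \tag{3.3}
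$$

Rule $i+1$ cuts its stretch into three pieces. On the first it computes (3.2) with rule $i$ and $h=\max(T^\tau\mathsf d_i,h_0,p^{-1/2})$, and sets $\check m=\mathcal K_h*(\chi\hat m)$. On the second it builds a new $\mathcal T$ with rule $i$. Using the matrix $\hat\Gamma_{11}$ of this new operator and averaging over the third piece, it returns

$$
\hat\Gamma=\hat\Gamma_{11}+\operatorname{ave}\big[S(w)\{y-\mathcal T[\check m](w)\}\big]. \tag{3.4}
$$

Rule $2\lceil1/\tau\rceil$ is the *final rule*.

**Theorem 3.1.** *Under Assumptions 3.1–3.4, the final rule satisfies*

$$
\hat\Gamma-\Gamma=\operatorname{ave}(S\epsilon)+R,\qquad |R|\prec T^{-\tau}(\sigma+b_T),
$$

*and $\langle a,\hat\Gamma-\Gamma\rangle\prec T^{-\tau}(\sigma^s+b_T)$ for each fixed unit $a$.*

### 3.4. Estimation of the Forecasting Function

The next proposition is used both inside the recursion and in the last step.

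**Proposition 3.2.** *Let $\max(h_0,p^{-1/2})\le h\le T^{-\tau}$. Suppose a rule satisfies $\langle a,\hat\Gamma-\Gamma\rangle\prec\mathsf e\le T^{-\tau}h$ for fixed unit $a$, and $\hat\Gamma-\Gamma=\Delta+R$ with $|R|\prec T^{-\tau}h$. Compute (3.2) on a stretch of length $n$, and assume one of the following:*

*(a) $\Delta=0$; in this case put $\lambda=0$.*

*(b) $\Delta=\operatorname{ave}(S\epsilon)$, averaged as in (3.4); in this case put $\lambda^2=(K+\log^3T)/(nh^2)$.*

*There is $C_1$ with the following property. For all $\iota,A>0$ there are $c,C$ such that, if $\lambda^2\le c\log T$, then with probability at least $1-T^{-A}$,*

$$
\sup_{\mathbb B_4}|\hat m-m|\le C\Big\{h^s+\frac1p+\exp(C_1\lambda^2)\sqrt{\frac{\log T}{nh^L}}+T^\iota\mathsf e\Big\}.
$$

Compute $\hat m$ on the second part of the sample, with the final rule and

$$
h=\max\big\{h_0,\ p^{-1/2},\ C_2\sigma/\sqrt{\log(2+K/K_*)}\big\}.
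$$

Cut the third part into three pieces. Apply the final rule to the first two to get $\hat\Gamma_1$ and $\hat\Gamma_2$. Let $\hat V$ be the symmetric part of $\operatorname{ave}(\hat\Gamma_1'ww'\hat\Gamma_2)$ over the last piece. Our estimator is $\hat g(z)=\hat m(\hat V^{1/2}z)$.

**Theorem 3.2.** *Under Assumptions 3.1–3.4, if $C_2$ is a sufficiently large constant, then $\mathcal L(\hat g,g)=O_p(\rho_T)$ uniformly over $\mathcal P$.*

*Remark 3.1.* Unlike Yu, Yao, and Xue (2022), we assume nothing about the accuracy or entropy of estimated indices. The two sets of assumptions are not nested. We use sub-Gaussian tails, a $\beta$-mixing bound and Assumption 3.4, and we evaluate $g$ on an interior ball. The theorem concerns the estimator above and makes no claim about their plug-in estimator.

## 4. Minimax Lower Bound

**Theorem 4.1.** *Let $C_0$ be sufficiently large. There is $c>0$ such that, along any sequence $(p,K)$ allowed by Assumption 3.1,*

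$$
\liminf_{T\to\infty}\ \inf_{\hat g}\ \sup_{\mathcal P}\ P\{\mathcal L(\hat g,g)\ge c\rho_T\}\ge1/3 .
$$

The proof uses only independent Gaussian factors and errors. Thus serial dependence and an unknown, non-elliptical factor law cost nothing in rate. Comparing the terms of (1.1) gives the following corollary.

**Corollary 4.1.** *In the setting of Theorem 4.1, the rate $h_0^s$ for observed indices (Stone 1982) is attainable over $\mathcal P$ if and only if $K=O(K_*)$ and $1/p=O(h_0^s)$.*

## 5. Conclusion

The forecasting function can be estimated at the exact rate (1.1) without linearity or coverage, and often faster than its own argument. An individual forecast still carries the index error at the forecast date. Our procedure takes $K$, $L$ and the constants of the class as known, and we have not studied its finite-sample behavior. Step 2 is a nonconvex problem, for which we claim no efficient algorithm. Any pilot whose column space converges at a polynomial rate can replace it after $\delta$ is decreased.

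## Supplementary Materials

### S.1. Tools

The joint law of $j$ pieces separated by $\ell$ dates is within $j\beta(\ell)$ in total variation of the product law. This is smaller than every power of $T$. We therefore treat separated pieces as independent. The different values of $k$ in (2.2) are handled one at a time and combined by a union bound.

Theorem 2 of Merlevède, Peligrad, and Rio (2009) states that, for centered, geometrically $\alpha$-mixing variables with $|X_t|\le M$,

$$
P\Big(\Big|\sum_{t\le n}X_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{n\mathsf v+M^2+xM\log^2n}\Big), \tag{S.1}
$$

where $\mathsf v=\sup_t\{\operatorname{var}X_t+2\sum_{j>t}|\operatorname{cov}(X_t,X_j)|\}$.

Suppose $X$ depends on the current observation and on separated pieces. If $X\prec M$ with $M\ge1/T$, and $E_*X^2\le T^C$ w.o.p., then truncation and (S.1) give

$$
(\operatorname{ave}-E_*)X\prec MT^{-1/2}. \tag{S.2}
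$$

Applied to each entry of a $K\times L$ matrix, this gives $M\sigma$ in norm.

For $n$ i.i.d. vectors in $\mathbb R^d$ of bounded sub-Gaussian norm, the sample second moment has operator error at most $\max(b,b^2)$ with probability $1-2\exp(-ct^2)$, where $b=(C\sqrt d+t)/\sqrt n$ (Vershynin 2012, Remark 5.40). Splitting a piece into $\ell$ interlaced subsequences gives

$$
\|(\operatorname{ave}-E_*)XX'\|\prec\sqrt{d/T}+d/T. \tag{S.3}
$$

The kernel integrates to one and its higher moments vanish. Integrating its Fourier representation by parts $N$ times costs a factor $C_N(k+1)^N$. Hence, for all $k$,

$$
\|D^k\mathcal K_h(x)\|\le C_N2^kh^{-L-k}(1+|x|/h)^{-N}. \tag{S.4}
$$

Fix an integer $N\ge C_0+L+s+3$.

**Lemma S.1.** *On a piece of length $n$, $\|\langle a,\operatorname{ave}(S\epsilon)\rangle\|_q\le C\sqrt{q/n}$ for $|a|=1$ and $2\le q\le\log^3T$.*

*Proof.* The summands are centered, with tails $C\exp(-cx^{2/3})$. Truncating them at $\log^9T$ and recentering changes the average by at most $1/T$ in $L^q$. Their fourth moments are bounded, so Davydov's covariance inequality gives $\mathsf v\le C$. Integrating (S.1) gives the bound $C\sqrt{q/n}+Cq\log^{11}T/n$. ∎

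**Lemma S.2.** *Let $k\le k_T+1$. Let $\Delta_0,\dots,\Delta_k$ be independent averages as in Lemma S.1, of length at least $cn$ for $\Delta_0$ and $cn/k$ for the others. Any of them may be replaced by zero. Take $\lambda$ as in Proposition 3.2(b), or $\lambda=0$ if all are zero. For a fresh $w$, put $x_j=|\Delta_j'w|/h$ and*

$$
Z_k=\frac{4^k}{k!}(1+x_0)^N\prod_{j=1}^k(1+x_0+x_j).
$$

*(a) For fixed $\varrho\ge2$, $\|Z_k\|_\varrho\le C_\varrho\exp(C_\varrho\lambda^2)$.*

*(b) If $F$ is a function of the fresh observation with $0\le F\le T$ and $EF\le C$, then $\|E_*(FZ_k^2)\|_{\lceil\log T\rceil}\le C\exp(C\lambda^2)$.*

*Proof.* Take $q\in\{1,\lceil\log T\rceil\}$ independent fresh observations. Put $\Omega=\|(w_1,\dots,w_q)\|$ and $\bar\Omega=\max\{1,\Omega(K+\log^3T)^{-1/2}\}$. Nets of the two unit spheres give $\|\Omega\|_t\le C\sqrt{K+q+t}$. Hence $\|\bar\Omega\|_t\le C$ for $t=O(\log^3T)$.

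Condition on these observations. Let $P$ project onto the span of the $w_i$, and let $X_j$ be the root mean square of $x_j$ over them. Then $X_j\le\Omega|P\Delta_j|/(h\sqrt q)$. The matrix $P\Delta_j$ lies in a space whose unit sphere has a $1/2$-net of size at most $5^{qL}$. For $t\ge2$ and $qt\le\log^3T$, Lemma S.1 therefore gives

$$
\|X_0\|_{qt}\le C\bar\Omega\lambda\sqrt t,\qquad \|X_j\|_{qt}\le C\bar\Omega\lambda\sqrt{kt}.
$$

Let $\bar Z$ be the geometric mean of $Z_k$ over the $q$ observations. The arithmetic–geometric mean inequality gives $\bar Z\le(4^k/k!)(1+X_0)^N\prod_j(1+X_0+X_j)$. Integrate first over the independent $X_1,\dots,X_k$, and then over $X_0$ using the Cauchy–Schwarz inequality. Conditionally,

$$
\|\bar Z\|_{q\varrho}\le\bar\Omega^{N+k}B_k,\qquad B_k=C_\varrho^{k+1}(1+\lambda)^N(1+\lambda\sqrt k)^k/k!.
$$

Since $k^k\le\exp(k)\,k!$ and $x^k/\sqrt{k!}\le\exp(x^2/2)$, we have $C^kB_k\le C'\exp(C'\lambda^2)$ for every fixed $C$. Taking $q=1$ proves (a).

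For (b), take $q=\lceil\log T\rceil$ and $\varrho=2$. Hölder's inequality gives

$$
E\{E_*(FZ_k^2)\}^q=E\Big[\bar Z^{2q}\prod_{i\le q}F_i\Big]\le B_k^{2q}\,\|F\|_{q/(q-1)}^q\,\|\bar\Omega\|_{2q^2(N+k)}^{2q(N+k)} .
$$

Finally, $\|F\|_{q/(q-1)}\le T^{1/q}(EF)^{1-1/q}\le C$. ∎

### S.2. Proof of Proposition 2.1

Let $d=\|\Psi\Psi'-\Phi\Phi'\|>0$. There is a unit vector $a$ with $\Psi'a=0$ and $|\Phi'a|=d$. Since $\nabla g$ is nondegenerate and Lipschitz, there is a ball $\mathcal O\subset\mathbb B_0$ of fixed radius on which $a'\Phi\nabla g$ has constant sign and absolute value at least $cd$. The index lies in the concentric ball of half the radius with probability at least some $c_1>0$.

Put $F(f)=g(\Phi'f)-\tilde g(\Psi'f)$. On that event, for small fixed $t$, both $\Phi'f$ and $\Phi'(f+ta)$ lie in $\mathcal O$, and $|F(f+ta)-F(f)|\ge ctd$. Hence

$$
c_1\le2P\{r\in\mathcal O,\ |F(f)|\ge ctd/2\}+C't.
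$$

Choosing $t$ with $C't\le c_1/2$ proves (2.1). ∎

### S.3. Proof of Proposition 3.1

*Principal components.* By (S.3), $\|\operatorname{ave}(ff')-I\|\prec\sigma$ and $\|\operatorname{ave}(uu')\|/p\prec1/p+1/T$. Weyl's inequality for singular values gives $\|W\|\le Cp^{-1/2}$ w.o.p. Put $M=WB$, so that $w=Mf+Wu$. On the first piece $\operatorname{ave}(ww')=I$. Applying Weyl's inequality again gives an orthogonal $O$ with $\|M-O\|\prec T^{-\gamma/2}$.

*Least squares.* Cover the functions in Step 2 at uniform precision $T^{-1/(L+2)}$, and the matrices at precision $T^{-2}$. The log cardinality is $\prec T^{L/(L+2)}+K$. Also $y\prec1$ and $|w|\prec\sqrt K$. Truncation, (S.1) and a union bound show that the empirical and population criteria differ by $\prec T^{-\gamma/(L+2)}$ uniformly.

Compare the minimizer with $O\Phi$ and a version of $g$ cut off between radii $\log T$ and $2\log T$. This gives $E_*\{g(r)-\tilde g(\Gamma_0'w)\}^2\prec T^{-\gamma/(L+2)}$. The Lipschitz bound lets us replace $\Gamma_0'w$ by $\Gamma_0'Of$. Then (2.1) yields

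$$
\|\Gamma_0\Gamma_0'-O\Phi\Phi'O'\|\prec T^{-\gamma/(2L+4)}.
$$

Define $G'=(\Gamma_0'M'^{-1}\Phi)^{-1}$ and $\Gamma^\circ=M'^{-1}\Phi G'$. Then $\Gamma^\circ\in\Gamma_0+\mathcal A$ and $\Gamma^{\circ\prime}w=\xi+\nu^\circ$, where $\nu^\circ=\Gamma^{\circ\prime}Wu$. Put $\delta_1=\gamma/(2L+5)$. W.o.p., $|\Gamma^\circ-\Gamma_0|$, $\|GG'-I\|$ and the sub-Gaussian norm of $\Gamma_0'w-\xi$ are at most $T^{-\delta_1}$.

*Pilot regressions.* Let $\kappa$ be the scaled kernel of Step 3, and let $Y\in\{1,y,w\}$. Apply (S.2) on a polynomially fine grid and use the Lipschitz bounds on the derivatives of $\kappa$. Uniformly on $\mathbb B_3$, and with up to two derivatives in $z$,

$$
\big|\operatorname{ave}\{Y\kappa(\Gamma_0'w-z)\}-E_*\{Y\kappa(\xi-z)\}\big|\prec T^{2\delta(L+3)-\delta_1}\le T^{-4\delta}.
$$

The expectations are the convolutions of $\kappa$ with $\pi_\xi$, $m\pi_\xi$ and $M\mu(G^{-1}\cdot)\pi_\xi$, where $\pi_\xi$ is the density of $\xi$. The map $\mu$ is bounded on $\mathbb B_6$, because it is Lipschitz, $\pi\ge1/C_0$, and $E(a'\mu)^2\le1$ for unit $a$. Thus, on $\mathbb B_3$, the maps $\nabla m_0$ and $\mu_0$ are bounded, $C$-Lipschitz, and within $CT^{-2\delta}$ of $\nabla m$ and $M\mu(G^{-1}\cdot)$.

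Put $X^\circ=\omega(\xi)\Pi M\{f-\mu(r)\}\nabla m(\xi)'$. It follows that $X$ has bounded sub-Gaussian norm and

$$
\sup_{|a|=1}\|\langle a,X-X^\circ\rangle\|_4\le CT^{-2\delta},\qquad E_*(X^\circ\mid r,u)=0. \tag{S.5}
$$

By (S.3), $\hat J$ is within $CT^{-2\delta}$ of $J^\circ=E_*(X^\circ\otimes X^\circ)$.

*Invertibility.* Let $\Phi'H=0$. Apply (2.1) to a basis of the columns of $\Phi+tH$ and to the competitor $(g_1-t\varphi)(r+tH'f)$. Here $g_1$ is the Hölder extension of $g$, and $\varphi$ is a bounded Lipschitz extension of $\nabla g'H'\mu$ from $\mathbb B_0$. Dividing by $t^2$ and letting $t\to0$ gives

$$
E\big[1(r\in\mathbb B_0)\{\nabla g(r)'H'(f-\mu(r))\}^2\big]\ge\|H\|^2/C_0.
$$

For $A\in\mathcal A$, take $H=(I-\Phi\Phi')M'AG'^{-1}$. Since $\Phi'(f-\mu(r))=0$, the left side is at most $\langle A,J^\circ A\rangle$. Since $|\Phi'M'A|=o(|A|)$, the right side is at least $c|A|^2$. Hence $\|\hat J^{-1}\|\le C$.

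*The target.* Set $b=E_*[S\{m_\chi(\xi)-m_\chi(\xi+\nu^\circ)\}]\in\mathcal A$ and $\Gamma=\Gamma^\circ+b$. The difference in braces is $-\nabla m_\chi(\xi)'\nu^\circ+O(|\nu^\circ|^2)$. Its linear part is uncorrelated with $S(Mf)$. The Lipschitz bounds above give $\|\langle a,S(w)-S(Mf)\rangle\|_2\le Cp^{-1/2}$ for unit $a$. Therefore $|b|\le C/p$. Part (i) follows with $D=M'b$ and $\nu=\Gamma'Wu$.

Put $S^\circ=\omega(\xi)\hat J^{-1}X^\circ$. By (S.5), $E_*[S^\circ\varphi(\xi+\nu)]=0$. Replacing $S$ by $S^\circ$, and then $v$ by $\xi+\nu$, proves (ii).

Also by (S.5), $E_*[S^\circ\nabla m_\chi(\xi)'A'w]=\hat J^{-1}J^\circ A$. Replacing $(S,v)$ by $(S^\circ,\xi)$ costs $CT^{-2\delta}|A|$, which proves (iii).

For (iv), part (i) lets us replace $g(r)$ by $m_\chi(\xi)$ at a cost of $1/T$. Now use $m_\chi(v)=m_\chi(\xi+\nu^\circ)+\nabla m_\chi(v)'b'w+O(|b'w|^2)$, the definition of $b$, and (iii) with $A=b$. ∎

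### S.4. Proof of Proposition 3.2

It suffices to take $\iota<\tau/10$ and prove the bound with $T^{3\iota}\mathsf e$. Here "with high probability" means failure probability at most $T^{-A'}$, for a fixed $A'$ large enough for all the union bounds.

Let $V_k(z)$ be the $k$th term of $V(z)=\mathcal T[\mathcal K_h(\cdot-z)](w)$, and put $\psi_z=\{g(r)-m(z)\}/h$. Then

$$
\hat m(z)-m(z)=\frac{\operatorname{ave}(\epsilon V)+h\operatorname{ave}(\psi_zV)}{\operatorname{ave}(V)}. \tag{S.6}
$$

*Envelopes.* Write $\tilde\Gamma-\Gamma=\Delta_0+R_0$ and $\hat\Gamma_{kj}-\Gamma=\Delta_j+R_j$. W.o.p. every $|R_j|\le hT^{-\tau/2}$, so we may set $R_j=0$ when this fails. Then

$$
U_k=(1+|R_0'w|/h)^{N+k}\prod_{j=1}^k(1+|R_j'w|/h)
$$

has bounded $E_*$-moments of each fixed order, and $P_*(U_k>2)$ is smaller than every power of $T$. By (S.4),

$$
|V_k(z)|\le C2^{-k}h^{-L}(1+|v-z|/h)^{-N}Z_kU_k. \tag{S.7}
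$$

Put $F_z=h^{-L}(1+|\xi-z|/h)^{-L-1}$ and $H_k=Z_kU_k(1+|v-\xi|/h)^N$. Since $|\psi_z|\le C(1+|\xi-z|/h)^{C_0+1}$,

$$
|\psi V_k(z)|\le C2^{-k}F_zH_k\qquad\text{for }\psi\in\{1,\psi_z\}. \tag{S.8}
$$

The density of $\xi$ is bounded on $\mathbb B_5$, and $F_z\le Ch$ off $\mathbb B_5$. Thus $EF_z\le C$ and $\|F_z\|_{\varrho/(\varrho-1)}\le Ch^{-L/\varrho}$.

Since $h\ge p^{-1/2}$, Lemma S.2(a) also holds for $H_k$. Choose $\varrho$ large and then $c$ small. By Markov's inequality, with high probability:

- $H_k\le T^\iota$ at every date of the averaging piece;
- $(E_*H_k^{2\varrho})^{1/(2\varrho)}\le T^\iota$;
- $E_*[H_k1(H_k>T^\iota)]\le T^{-3}$.

W.o.p. also $|\epsilon|\le\log^2T$ at every date. By (S.4), the three averages in (S.6) are then $T^3$-Lipschitz in $z$. It suffices to bound them on a grid of mesh $T^{-5}$.

*Step 1: fluctuations.* Apply (S.1) to the centered version of $\psi V_k1(H_k\le T^\iota)$. It is bounded by $CT^\iota h^{-L}$, and its variance is at most $CT^{2\iota}h^{-L}$. Bound the covariances by the variance up to lag $\ell$, and by mixing afterwards. With high probability,

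$$
|(\operatorname{ave}-E_*)(\psi V)|\le T^{2\iota}(nh^L)^{-1/2}.
$$

*Step 2: noise.* Let $\tilde F_z=h^{-L}(1+|v-z|/h)^{-L-1}$. We have $E\tilde F_z\le C$, because $\nu$ is independent of $f$ and $P(|D'f|>h)\le C\exp(-cp)$. By (S.7), Lemma S.2(b) and Markov's inequality, with high probability,

$$
E_*V_k^2\le C4^{-k}h^{-L}\exp(2C_1\lambda^2).
$$

The event $U_k>2$ contributes negligibly by the Cauchy–Schwarz inequality. The constant $C_1$ does not depend on $A'$ or $\iota$.

Let $\bar\epsilon$ be $\epsilon$ truncated at $\log^2T$ and recentered. The recentering is smaller than every power of $T$. This process is independent of $(f,u)$ and has summable covariances. So the sequence $\bar\epsilon V_k1(H_k\le T^\iota)$ has $\mathsf v\le CE_*V_k^2$. Applying (S.1) and summing over $k$ gives, with high probability,

$$
|\operatorname{ave}(\epsilon V)|\le C\exp(C_1\lambda^2)\sqrt{\log T/(nh^L)}+T^{2\iota}/(nh^L).
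$$

The last term is of smaller order.

*Step 3: the correction.* Let $V_k^\circ$ be $V_k$ with every $\hat\Gamma_{kj}$ replaced by $\Gamma$. Replacing the arguments one at a time gives

$$
E_*[\psi(V_k-V_k^\circ)]=\sum_{j\le k}\langle\Theta_j,\hat\Gamma_{kj}-\Gamma\rangle,
$$

where $\Theta_j$ is independent of $\hat\Gamma_{kj}$. For unit $a$, the derivation of (S.8) and Hölder's inequality give

$$
|\langle\Theta_j,a\rangle|\le Ch^{-1}E_*[F_zH_k|a'w|]\le CT^{2\iota}/h.
$$

By independence, the sum over $j$ and $k$ is at most $T^{3\iota}\mathsf e/h$ with high probability.

The sum $\sum_kV_k^\circ$ is the Taylor polynomial of $\mathcal K_h(v-z)$ around $\tilde\Gamma'w$. Its remainder, multiplied by $\psi$, obeys (S.8) with $k=k_T+1$ and $\Delta_j=R_j=0$ for $j\ge1$. The $E_*$-mean of this remainder is at most $C2^{-k_T}h^{-L}T^\iota\le1/T$.

*Step 4: population bias.* Expand $\mathcal K_h(\xi+\nu+D'f-z)$ to first order in $D'f$. In the mean of $\psi$ times the linear term, we may replace $D'f$ by $D'\mu(r)$. That mean is at most $Ch^{-1}E[F_z|D'\mu(r)|]\le C/(hp)$. By Hölder's inequality, the remainder contributes at most $Ch^{-2-L/\varrho}p^{-2}\le C/(hp)$.

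Let $\varphi_z=\{m-m(z)\}\pi_\xi$. For $|x|\le\eta/3$, the vanishing moments and the decay of $\mathcal K$ give

$$
E[h\psi_z\mathcal K_h(\xi+x-z)]=\varphi_z(z-x)+O(h^s)=-\nabla\varphi_z(z)'x+O(|x|^2+h^s).
$$

Set $x=\nu$, which is centered and independent of $f$. The event $|\nu|>\eta/3$ has probability at most $C\exp(-cp)$ and is negligible. Hence $E[h\psi_z\mathcal K_h(v-z)]=O(h^s+1/p)$. In the same way, $E\mathcal K_h(v-z)=\pi_\xi(z)+o(1)$.

Steps 1, 3 and 4 show that the denominator of (S.6) is bounded away from zero. Since $hT^{2\iota}\le1$, the four steps give the stated bound on the numerator. ∎

### S.5. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* By (3.1) and (3.3), $\mathsf e_i\le\mathsf d_i\le T^{-\delta}$. We show by induction that rule $i$ has accuracy $(\mathsf e_i,\mathsf d_i)$. Proposition 3.1 gives the case $i=0$.

Assume the claim for $i$. Proposition 3.2(a) applies, so

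$$
\|\chi\hat m-m_\chi\|_\infty\prec\mathsf a:=h^s+1/p+\mathsf e_i,\qquad\text{with }\mathsf a/h\le3T^{-\tau}.
$$

Convolution with $\mathcal K_h$ and (S.4) give, uniformly in $k\ge2$,

$$
\|\check m-m_\chi\|_\infty\prec\mathsf a,\qquad \|\nabla(\check m-m_\chi)\|_\infty\prec T^{-\tau},\qquad \|D^k\check m\|_\infty\prec2^kT^{-\tau}h^{1-k}. \tag{S.9}
$$

W.o.p., all the matrices in $\mathcal T$ are within $hT^{-\tau/2}$ of $\Gamma$. On that event, any product of $j\le k_T+1$ increments of the form $|(\hat\Gamma_{kl}-\tilde\Gamma)'w|$ or $|(\Gamma-\tilde\Gamma)'w|$ has $L^4(P_*)$ norm at most $h^j$.

By Proposition 3.1(i) and (S.9), $\langle a,S\rangle\{g(r)-\mathcal T[\check m]\}\prec T^{-\tau}$. By (S.2), we may replace the average of $S\{g(r)-\mathcal T[\check m]\}$ by its $E_*$-mean. The error is $\prec T^{-\tau-1/2}$ in a fixed direction and $\prec T^{-\tau}\sigma$ in norm.

Let $\mathcal T^\circ$ be $\mathcal T[\check m]$ with every $\hat\Gamma_{kj}$ replaced by $\Gamma$. Write

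$$
g(r)-\mathcal T[\check m]=\{g(r)-m_\chi(v)\}+(m_\chi-\check m)(v)+\{\check m(v)-\mathcal T^\circ\}-\{\mathcal T[\check m]-\mathcal T^\circ\}.
$$

Multiply by $S$ and apply $E_*$. The first three terms have the following norms.

- The first is at most $CT^{-\delta}/p+1/T$, by Proposition 3.1(iv).
- The second is $\prec T^{-\delta}\mathsf a+T^{-\tau}/p$, by Proposition 3.1(ii) and (S.9).
- The third is $\prec1/T$, by Taylor's theorem and (S.9).

For the fourth, replace the arguments one at a time. Using Proposition 3.1(iii) for $k=1$, and (S.9) for all $k$, we get

$$
E_*[S\{\mathcal T[\check m]-\mathcal T^\circ\}]=(\hat\Gamma_{11}-\Gamma)+\sum_{k\le k_T}\sum_{j\le k}\Theta_{kj}(\hat\Gamma_{kj}-\Gamma).
$$

Each $\Theta_{kj}$ is a linear operator, independent of $\hat\Gamma_{kj}$, with $\|\Theta_{kj}\|\prec T^{-\tau}$. The double sum is thus $\prec T^{-\tau}\mathsf e_i$ in a fixed direction and $\prec T^{-\tau}\mathsf d_i$ in norm. The term $\hat\Gamma_{11}-\Gamma$ cancels in (3.4).

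Since $s\tau=\delta/2$, we have $T^{-\delta}h^s\le T^{-\tau}(\mathsf d_i^s+b_T)$. Therefore rule $i+1$ satisfies $\hat\Gamma-\Gamma=\operatorname{ave}(S\epsilon)+R$, with

$$
\langle a,R\rangle\prec\mathsf e_{i+1},\qquad |R|\prec T^{-\tau}(\mathsf d_i+\sigma+b_T).
$$

The average is $\prec T^{-1/2}\le\mathsf e_{i+1}$ in a fixed direction and $\prec\sigma$ in norm. This completes the induction.

By (3.3), $\mathsf d_i\le C(\sigma+b_T)$ once $i\ge\lceil1/\tau\rceil$. After $\lceil1/\tau\rceil$ further steps, $\mathsf e_i\le CT^{-\tau}(\sigma^s+b_T)$. ∎

*Proof of Theorem 3.2.* Since $\sigma\le h\sqrt{\log T}$ and $b_T\le2h^2$, Theorem 3.1 verifies case (b) of Proposition 3.2. With $\iota=\tau/2$, we have $T^\iota\mathsf e=o(\rho_T)$.

Put $x=K/K_*=\sigma^2/h_0^2$. Then $\lambda^2\le4C_2^{-2}\log(2+x)+1$. For large $C_2$, this is at most $c\log T$, and

$$
\exp(C_1\lambda^2)\le C(2+x)^{1/2}\le C\max\{1,x/\log(2+x)\}\le C(h/h_0)^s.
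$$

Also $\sqrt{\log T/(nh^L)}\le Ch_0^s$. Hence $\sup_{\mathbb B_4}|\hat m-m|=O_p(\rho_T)$.

Apply (S.2), and then Theorem 3.1 to $\hat\Gamma_1$ and $\hat\Gamma_2$ in turn. This gives $\hat V=E_*(vv')+o_p(\rho_T)$. By Proposition 3.1(i), $E_*(vv')=GG'+O(1/p)$. The matrix $Q=(GG')^{-1/2}G$ is orthogonal, and $\hat V^{1/2}Q=G+O_p(\rho_T)$. Uniformly on $\mathbb B_0$,

$$
\hat g(Qz)=m(\hat V^{1/2}Qz)+O_p(\rho_T)=g(z)+O_p(\rho_T).\qquad∎
$$

### S.6. Proof of Theorem 4.1

We use the second-moment method for mixtures (Ingster and Suslina 2003). We also use oscillating perturbations, as in lower bounds for deconvolution (Fan and Truong 1993).

All the models are i.i.d. with $f\sim N(0,I_K)$. Unless stated otherwise, $u\sim N(0,I_p)$, $\epsilon\sim N(0,1)$, $B$ is fixed with $B'B=pI$, and $r$ consists of the first $L$ coordinates of $f$. Subscripts on $r$ and $f$ now denote coordinates.

Put $\eta_0=\bar r/8$ and $g^\circ(r)=r_1+\sum_{l\ge2}\cos r_l$. Let $g_\flat$ be smooth, zero for $|r|\le3\eta_0$, and equal to $g^\circ$ for $|r|\ge4\eta_0$. Each link below has bounded Hölder norm on $\mathbb B_6$, and its gradient is uniformly within $o(1)$ of $\nabla g^\circ$ or $\nabla g_\flat$. By Proposition 2.1, all the models belong to $\mathcal P$ when $C_0$ is large.

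The functionals $g(0)$ and $\sup_{|z|\le\eta_0}|g(z)|$ are 1-Lipschitz for $\mathcal L$. For each term of (1.1), we give two mixtures within $1/5+o(1)$ in total variation. One of the two functionals will differ between them by a constant multiple of that term. Any test then errs with probability at least $2/5-o(1)$ under one of the mixtures. Choosing the largest term proves the theorem.

**The term $1/p$.** Start from the link $g^\circ$. Let $B_1$ be the first column of $B$, and put $t=(1-1/p)^{1/2}$. In the second model:

- replace $B_1$ by $tB_1$;
- take $\operatorname{cov}(u)=I+B_1B_1'/p$;
- replace the term $r_1$ of the link by $r_1/t$;
- take $\operatorname{var}(\epsilon)=2-t^{-2}$.

The centered Gaussian vectors $(B_1f_1+u,\ f_1+\epsilon)$ in the first model and $(tB_1f_1+u,\ f_1/t+\epsilon)$ in the second have the same covariance. Both are independent of the other factors. So the data have the same law, while the suprema differ by at least $\eta_0/(2p)$.

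In the remaining cases we reveal $f$, which makes $x$ uninformative. Let $\psi:\mathbb R^L\to[0,1]$ be smooth and supported in the unit ball, with $\psi(0)=1$.

**The term $h_0^s$.** Take $M\ge c/h_0$ bumps $c_3h_0^s\psi\{(r-z^{(j)})/h_0\}$ with disjoint supports in $\{|r|\le\eta_0\}$. Add one of them to $g_\flat$, uniformly at random. The $\chi^2$ divergence from the model $g_\flat$ is at most

$$
M^{-1}\exp(Cc_3^2Th_0^{2s+L})=M^{-1}T^{Cc_3^2},
$$

which tends to zero for small $c_3$.

**The term involving $K$.** Put $d=K-L$, $\sigma_1=\sqrt{d/T}$ and $\zeta=\sigma_1/h_0$. If $\zeta<3$, this term is $O(h_0^s)$. So assume $\zeta\ge3$, and set

$$
h=c_2\sigma_1/\sqrt{\log\zeta},\qquad a=c_3h^s,
$$

with $c_2,c_3\le1$ chosen below. Then $a$ has the order of the term.

Write $f=(z,\bar f)\in\mathbb R^L\times\mathbb R^d$. Draw $\theta$ uniformly from the sphere of radius $\sigma_1$ in $\mathbb R^d$, and use the indices

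$$
r_\theta=\big((1-\sigma_1^2)^{1/2}z_1+\theta'\bar f,\ z_2,\dots,z_L\big).
$$

Call an observation *inner* if $|z|\le2\eta_0$, and *outer* otherwise. W.o.p., $|r_\theta-z|<\eta_0$ at every date. On that event $g_\flat(r_\theta)=0$ for inner observations, and $|r_\theta|>\eta_0$ for outer ones. Call $(\theta,\tilde\theta)$ *separated* if both $|\theta-\tilde\theta|$ and $|\theta+\tilde\theta|$ are at least $c_1\sigma_1$. Let $\phi$ be the standard normal density.

**Lemma S.3.** *Let $g_{\rm out}$ be $C$-Lipschitz. Let $m_1,\dots,m_M$ be bounded by $a$, and let $q$ be a mixture of densities $\phi(\cdot-t)$ with $|t|\le a$. Under both $P$ and $P_0$, outer responses are $g_{\rm out}(r_\theta)+\epsilon$. Under $P$, inner responses are $m_j(r_\theta)+\epsilon$, with one uniformly drawn $j$. Under $P_0$, they are independent draws from $q$. Put*

$$
\Lambda_{j\theta}=\frac{\phi\{y-m_j(r_\theta)\}}{q(y)}-1,\qquad \kappa_{jj'}(\theta,\tilde\theta)=E_0(\Lambda_{j\theta}\Lambda_{j'\tilde\theta}\mid\text{inner}).
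$$

*There is $c_1>0$, depending only on $C$, with the following property. If $M^{-2}\sum_{j,j'}\exp(T|\kappa_{jj'}|)\to1$ uniformly over separated pairs, then $\mathrm{TV}(P,P_0)\le1/10+o(1)$.*

*Proof.* Let $\mathcal D$ consist of the inner/outer labels and the outer observations. The law of $(\theta,\mathcal D)$ is the same under $P$ and $P_0$. The Kullback–Leibler divergence between the laws of $\mathcal D$ for two values of $\theta$ is at most $CT\sigma_1^2=Cd$. The same bound therefore holds for the mutual information.

Let $\varpi$ be the posterior density of $\theta$ given $\mathcal D$, relative to the prior. Then $E(\log\varpi)_+\le Cd+1$. For large $C'$, the set $\mathcal G=\{\theta:\varpi\le\exp(C'd)\}$ has expected posterior mass at least $9/10$.

Given $\mathcal D$, the likelihood ratio minus one is the average of $\prod_{\rm inner}(1+\Lambda_{j\theta})-1$ over $j$ and the posterior. The part over $\mathcal G^c$ contributes at most $1/10$ to the total variation. The part over $\mathcal G$ has conditional second moment at most the posterior integral, over $\mathcal G\times\mathcal G$, of

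$$
M^{-2}\sum_{j,j'}\{\exp(T|\kappa_{jj'}|)-1\}.
$$

Separated pairs contribute $o(1)$. For all pairs, $|\Lambda_{j\theta}|\le Ca\exp(3|y|)$, so $T|\kappa_{jj'}|\le CTa^2\le Cd$. A spherical cap of relative radius $c_1$ has prior mass at most $(3c_1)^{d-1}$. The remaining pairs therefore contribute at most $2\exp\{(C+C')d\}(3c_1)^{d-1}$. This tends to zero for small $c_1$, because $d\to\infty$. ∎

We need one more estimate. Let $Y$ be normal with variance $\varsigma^2\le b^2$, and suppose $|F^{(k)}|\le Ab^{-k}$ for $k\le n$. Expand $F$ around $EY$ to order $n-1$, and differentiate the normal characteristic function to evaluate each term. This gives

$$
|E\{F(Y)\exp(\mathrm itY)\}|\le C_nA\{\exp(-t^2\varsigma^2/4)+(\varsigma/b)^n\}. \tag{S.10}
$$

Given $(z,\tilde\theta'\bar f)$, the first coordinate of $r_\theta$ is normal with

$$
\varsigma^2=|\theta-\tilde\theta|^2|\theta+\tilde\theta|^2/(4\sigma_1^2).
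$$

For separated pairs, $c_1^2\sigma_1^2/2\le\varsigma^2\le\sigma_1^2$. Hence $\exp\{-\varsigma^2/(4h^2)\}\le\zeta^{-c_1^2/(8c_2^2)}$. Put $n=\lceil2s+2L\rceil$ and $\iota_0=1/\{(n+2)(2s+L)\}$.

*Case 1: $\zeta\le T^{\iota_0}$.* Let $b=\sigma_1\zeta$. Then $b=o(T^{-\iota_0})$ and $a^2\le\zeta^{-n}$. Take $M\ge cT^{\iota_0}$ points $z^{(j)}$ of norm at most $\eta_0/2$, at mutual distances of at least $T^{-\iota_0}$. Define

$$
m_j(r)=a\,\psi\{(r-z^{(j)})/b\}\cos\{(r_1-z^{(j)}_1)/h\}.
$$

Take $g_{\rm out}=g_\flat$ and $q=\phi$. The mixtures with links $g_\flat+m_j$ and $g_\flat$ are then within $o(1)$ of $P$ and $P_0$, respectively, and

$$
\kappa_{jj'}=E[\exp\{m_j(r_\theta)m_{j'}(r_{\tilde\theta})\}-1\mid\text{inner}].
$$

For $j\ne j'$, the product vanishes unless $|r_\theta-r_{\tilde\theta}|\ge T^{-\iota_0}/2$. So $|\kappa_{jj'}|\le T^{-2}$.

For $j=j'$, the factor $m_j(r_{\tilde\theta})$ is nonzero with probability at most $Cb^L$. Expand the exponential and apply (S.10) to the linear term. For small $c_2$ and separated pairs,

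$$
T|\kappa_{jj}|\le CTa^2b^L(\zeta^{-n}+a^2)\le Cc_3^2\zeta^{2s+2L-n}\log T\le Cc_3^2\log T.
$$

For small $c_3$ we have $M^{-1}T^{Cc_3^2}\to0$, so Lemma S.3 applies. The supremum functional equals $a$ on one mixture and zero on the other.

*Case 2: $\zeta>T^{\iota_0}$.* Let $\vartheta$ be the multiple of $\psi(\cdot/\eta_0)$ with $\vartheta(0)=\arccos(-1)$. Consider the two links

$$
g^{(k)}(r)=g_\flat(r)+a\cos\{r_1/h+k\vartheta(r)\},\qquad k=0,1.
$$

They agree for $|r|>\eta_0$, and their values at zero are $a$ and $-a$. Apply Lemma S.3 to each, with $M=1$ and $g_{\rm out}=g^{(0)}$. Let $q$ be the average of $\phi(y-a\cos t)$ over a uniform angle $t$.

As a function of $t$, $\phi(y-a\cos t)/q(y)-1$ has mean zero, and each derivative is bounded by $C\exp(C|y|)$. It therefore equals $\sum_{l\ne0}A_l(y)\exp(\mathrm ilt)$, where $\sum_l|l|^{n'}|A_l(y)|\le C\exp(C|y|)$ for each fixed $n'$.

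Condition on $(y,z,\tilde\theta'\bar f)$. Apply (S.10) to each term, with order $n'$, $b=1$, $F=\exp(\mathrm ilk\vartheta)$ and frequency $l/h$. For separated pairs,

$$
|\kappa_{11}|\le C\{\zeta^{-c_1^2/(8c_2^2)}+\sigma_1^{n'}\}\le T^{-2},
$$

when $c_2$ is small and $n'$ is large. Both mixtures are thus within $1/10+o(1)$ of the same law $P_0$. This completes the proof. ∎

## References

Bing, X., He, X., and Wang, C. (2025), "Kernel Ridge Regression With Predicted Feature Inputs and Applications to Factor-Based Nonparametric Regression," arXiv no. 2505.20022.

Erdős, L., Knowles, A., and Yau, H.-T. (2013), "Averaging Fluctuations in Resolvents of Random Band Matrices," *Annales Henri Poincaré*, 14, 1837–1926.

Fan, J., and Gu, Y. (2024), "Factor Augmented Sparse Throughput Deep ReLU Neural Networks for High Dimensional Regression," *Journal of the American Statistical Association*, 119, 2680–2694.

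Fan, J., and Truong, Y. K. (1993), "Nonparametric Regression With Errors in Variables," *The Annals of Statistics*, 21, 1900–1925.

Fan, J., Xue, L., and Yao, J. (2017), "Sufficient Forecasting Using Factor Models," *Journal of Econometrics*, 201, 292–306.

Ichimura, H. (1993), "Semiparametric Least Squares (SLS) and Weighted SLS Estimation of Single-Index Models," *Journal of Econometrics*, 58, 71–120.

Ingster, Y. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Koltchinskii, V., and Li, M. (2023), "Functional Estimation in High-Dimensional and Infinite-Dimensional Models," arXiv no. 2310.16129.

Li, K.-C. (1991), "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86, 316–327.

Luo, W., Xue, L., Yao, J., and Yu, X. (2022), "Inverse Moment Methods for Sufficient Forecasting Using High-Dimensional Predictors," *Biometrika*, 109, 473–487.

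Ma, Y., and Zhu, L. (2012), "A Semiparametric Approach to Dimension Reduction," *Journal of the American Statistical Association*, 107, 168–179.

Mammen, E., Rothe, C., and Schienle, M. (2012), "Nonparametric Regression With Nonparametrically Generated Covariates," *The Annals of Statistics*, 40, 1132–1170.

Merlevède, F., Peligrad, M., and Rio, E. (2009), "Bernstein Inequality and Moderate Deviations Under Strong Mixing Conditions," *IMS Collections*, 5, 273–292.

Sawaya, K., Uematsu, Y., and Imaizumi, M. (2024), "High-Dimensional Single-Index Models: Link Estimation and Marginal Inference," arXiv no. 2404.17812.

Stock, J. H., and Watson, M. W. (2002), "Forecasting Using Principal Components From a Large Number of Predictors," *Journal of the American Statistical Association*, 97, 1167–1179.

Stone, C. J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *The Annals of Statistics*, 10, 1040–1053.

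Vershynin, R. (2012), "Introduction to the Non-Asymptotic Analysis of Random Matrices," in *Compressed Sensing: Theory and Applications*, Cambridge: Cambridge University Press, 210–268.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E., and Xie, Y. (2026), "On Regression With Estimated Covariates and Conditional Effects Given the Propensity Score," arXiv no. 2607.27685.

Xia, Y., Tong, H., Li, W. K., and Zhu, L.-X. (2002), "An Adaptive Estimation of Dimension Reduction Space," *Journal of the Royal Statistical Society*, Series B, 64, 363–410.

Yu, X., Yao, J., and Xue, L. (2022), "Nonparametric Estimation and Conformal Inference of the Sufficient Forecasting With a Diverging Number of Factors," *Journal of Business & Economic Statistics*, 40, 342–354.
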